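# Characterizing the MINthenMAX Decision Model Without Assuming Wald's Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who cannot form a belief about the types of his opponents needs a decision model that uses no prior. The MINthenMAX model compares worst outcomes and breaks ties by best outcomes. Nehama characterized it as the finest total order that satisfies three axioms and refines Wald's MiniMax principle.

We drop the ordering assumption and replace Wald's principle by the existence of approximate equilibria. Consider any asymmetric preference on finite state spaces that satisfies the three axioms, stated for strict preferences and with symmetry read as invariance under rearranging outcomes. We prove that every finite game with ambiguity has a mixed ε-equilibrium for every ε > 0 if and only if MINthenMAX refines the preference. For the remaining preferences we find the threshold on ε at which existence fails.

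We then turn to total orders that satisfy the axioms and strictly prefer larger sure outcomes. Among these, Wald's rule is the only one with an exact mixed equilibrium in every game. We also characterize those with an equilibrium in almost every game.

**Keywords:** Decision making under ambiguity, Games with type ambiguity, MINthenMAX, Equilibrium existence

## 1 Introduction

In a game with type ambiguity, each player knows which types the others might have but has no probability distribution over them. An action then gives him a list of possible utilities, one for each state of the world. We call such a list an *act*. Before we can speak of equilibrium, we must decide how a player compares acts.

In this work we ask how much of that decision is forced by the wish to have an equilibrium at all. We use the model of Nehama [11], which we recall in Section 2.

### Wald's principle as an assumption

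Wald's rule [12], denoted MIN, compares acts by their worst outcomes. MINthenMAX breaks its ties by the best outcomes. The main theorem of [11] (Theorem 10 there) concerns total orders that satisfy monotonicity, state symmetry and independence of irrelevant information. It says that if such an order refines MIN, then MINthenMAX refines it.

The three axioms do not explain the priority of the worst outcome. By an argument going back to Arrow and Hurwicz [1] (see also Maskin [9]), they imply that only the worst and best outcomes matter. But they allow every Hurwicz rule, that is, every weighted average of the two. The priority is assumed in [11]. Milnor [10] obtains it from continuity and a preference for hedging, both of which MINthenMAX violates. Bossert, Pattanaik and Xu [3] study the analogous rule for sets of outcomes, again through axioms on a single decision maker.

The ordering assumption matters too. Cohen and Jaffray [4] allow intransitive indifference, and their criteria depend on the extreme outcomes only to a first approximation.

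### Equilibrium existence as an axiom

Our main result (Theorem 7) assumes neither completeness, nor transitivity, nor continuity, nor any attitude to ambiguity:

> A preference that satisfies the three axioms, in the form given in Section 3, admits approximate mixed equilibria in all games if and only if MINthenMAX refines it.

Every refinement of MIN admits approximate equilibria, so this contains the theorem of [11]. It also turns that theorem's sufficient condition into a necessary and sufficient one.

The proof is quantitative (Theorem 10). Let γ be the supremum of the worst-case utility that the preference is ever willing to give up. Then ε-equilibria exist in all games when ε > γ, and fail to exist in some two-player game when ε < γ. For example, suppose a Hurwicz rule puts any positive weight on the best outcome. Then for every ε some game has no ε-equilibrium.

It is well known that non-convex preferences can destroy mixed equilibria (Crawford [5]; Fiat and Papadimitriou [6]). We take the idea of characterizing attitudes to ambiguity by equilibrium existence from Azrieli and Teper [2], whose work is the closest to ours. For preferences represented by continuous monotone functionals, they prove that every game has an equilibrium if and only if the functionals are quasi-concave. Their theorem does not reach MINthenMAX, which has no real-valued representation and is not convex.

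### Exact equilibria

In Section 4 we consider total orders that satisfy the axioms and strictly prefer larger sure outcomes. For these we obtain the following classification (Theorem 11), which also holds within the class of games with private values.

| Requirement | Orders that meet it |
|---|---|
| Approximate equilibria in every game | The refinements of MIN |
| An equilibrium in almost every game | The refinements of MIN that, for almost every m, are indifferent among non-constant acts with worst outcome m |
| An equilibrium in every game | MIN alone |

The last line is a converse to the existence theorem of [11]. The middle line leads to a proper refinement of MIN which, unlike MINthenMAX, has equilibria in almost every game.

## 2 Model

A *game with ambiguity* has finitely many players and a finite set $\Omega$ of states. Each player $i$ has a finite action set $A^i$, a utility function $u^i:\Omega\times\prod_jA^j\to\mathbb R$, and a partition of $\Omega$. The cells of the partition are his *types*; types of different players are regarded as distinct. The game has *type ambiguity* if the types of the players determine the state. It has *private values* if each $u^i$ depends on the state only through the type of player $i$.

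A *one-sided game* has two players: Row, who has a single type, and Column, who knows the state. We identify its states with Column's types. All our counterexamples are one-sided games, and hence games with type ambiguity.

A *profile* $\sigma$ assigns a mixed action $\sigma_t$ to every type $t$. If type $t$ plays a mixed action $x$ against $\sigma$, he obtains an expected utility in each state $\omega\in t$. We denote this vector by $U_t(x,\sigma)\in\mathbb R^t$.

### 2.1 Preferences under ambiguity

An *act* is a real function on a non-empty finite set of states. We identify numbers with constant acts. A *preference* $P$ specifies, for every such set, an asymmetric relation $\succ$ on its acts. A preference $Q$ *refines* $P$ if $a\succ_P b$ implies $a\succ_Q b$.

We call $P$ a *total order* if the relation "not $b\succ a$" is transitive, so ties are allowed. We call $P$ an *interval order* if $a\succ b$ and $c\succ d$ imply that $a\succ d$ or $c\succ b$. Every total order is an interval order.

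**Definition 1.** Under MIN, $a\succ b$ when $\min a>\min b$. Under MINthenMAX, $a\succ b$ when either $\min a>\min b$, or $\min a=\min b$ and $\max a>\max b$.

### 2.2 Equilibria under ambiguity

**Definition 2.** Let $\varepsilon\ge0$. A profile $\sigma$ is an *$\varepsilon$-equilibrium* under $P$ if no type $t$ has a mixed action $x$ with
$$U_t(x,\sigma)\succ U_t(\sigma_t,\sigma)+\varepsilon .$$
An *equilibrium* is a $0$-equilibrium. We say that $P$ *admits approximate equilibria* if every game with ambiguity has an $\varepsilon$-equilibrium for every $\varepsilon>0$.

Thus a sure reward of $\varepsilon$ for following the profile removes every incentive to deviate. For MIN and the Hurwicz rules this is the usual additive notion. We use the following known result.

**Theorem 3** ([11, Theorem 4]). *Every game with ambiguity has a mixed equilibrium under MIN.*

## 3 Axiomatization of MINthenMAX

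### 3.1 The axioms and the characterization

Since a preference need not be an order, we state the axioms of [11] for strict comparisons.

**Axiom 4 (Monotonicity).** If $a\succ b$, and $a'\ge a$ and $b\ge b'$ in every state, then $a'\succ b'$.

**Axiom 5 (State symmetry).** If $a\succ b$, then $a\succ b\circ\psi$ for every permutation $\psi$ of the states.

**Axiom 6 (Independence of irrelevant information).** Let $a',b'$ extend $a,b$ to one new state, in which they take the values $a(\omega),b(\omega)$ of an old state $\omega$. Then $a\succ b$ if and only if $a'\succ b'$.

For total orders, Axioms 4 and 5 are equivalent to their counterparts in [11]; for Axiom 5 see Appendix C there. Axiom 6 is the requirement of [11] that splitting a state leave the preference unchanged. The displayed axiom in [11] records only one of the two implications, and we treat that reading at the end of Appendix B.

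**Theorem 7.** *Let $P$ be a preference that satisfies Axioms 4–6. The following are equivalent.*

1. *MINthenMAX refines $P$.*
2. *$P$ admits approximate equilibria.*
3. *Every one-sided game in which Column has two actions has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Hence MINthenMAX is the unique finest preference that satisfies the three axioms and admits approximate equilibria. If $P$ is an interval order, and in particular if it is a total order, Axiom 5 may be omitted.*

The family described by the theorem is strictly larger than the one in [11]. It includes the incomplete preference that requires both extremes to be weakly better and one of them strictly better. It also includes the rule $\min a>\min b+1$, whose indifference is intransitive.

The robustness interpretation of [11] extends accordingly. The MINthenMAX equilibria are exactly the profiles that remain equilibria whichever members of this family the types hold.

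The proof uses two lemmas, which are proved in Appendix A. The second is a version of the Arrow–Hurwicz argument that needs no ordering. The *pair set* of two acts $a,b$ on $\Omega$ is $\{(a(\omega),b(\omega)):\omega\in\Omega\}$.

**Lemma 8.** *Under Axiom 6, whether $a\succ b$ depends only on the pair set.*

**Lemma 9.** *An interval order that satisfies Axiom 6 satisfies Axiom 5. Every preference that satisfies Axioms 4–6 has the following properties.*

*(i) Suppose $a\succ b$, and let $a',b'$ be acts on any common state space with*
$$\min a'\ge\min a,\quad \max a'\ge\max a,\quad \min b'\le\min b,\quad \max b'\le\max b.$$
*Then $a'\succ b'$.*

*(ii) If $a\succ b$, then $\min a>\min b$ or $\max a>\max b$.*

### 3.2 The threshold for approximate equilibria

The main step is to derive the priority of the worst outcome. Define
$$\gamma(P)=\sup\bigl(\{0\}\cup\{\min b-\min a:\ a\succ b\}\bigr)\in[0,\infty].$$

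**Theorem 10.** *Let $P$ satisfy Axioms 4 and 6.*

*(i) If $\varepsilon>\gamma(P)$, every game with ambiguity has an $\varepsilon$-equilibrium.*

*(ii) If $0\le\varepsilon<\gamma(P)$, some one-sided game in which Column has two actions has no $\varepsilon$-equilibrium.*

**Proof.** (i) Let $\sigma$ be a MIN equilibrium. If $U_t(x,\sigma)\succ U_t(\sigma_t,\sigma)+\varepsilon$, then
$$\min U_t(x,\sigma)\ge\min U_t(\sigma_t,\sigma)+\varepsilon-\gamma(P)>\min U_t(\sigma_t,\sigma),$$
which is impossible. This part uses no axiom.

(ii) Choose $a\succ b$ with $\min a=m$ and $\min b=c=m+\varepsilon+\delta$, where $\delta>0$. Choose an integer $H\ge1$ such that $M:=m+\delta H\ge\max a$.

Duplicate a state in which $a$ equals $m$. Raise $a$ to $M$ in all states except the new one, and lower $b$ to $c$ everywhere. This gives a strict comparison with pair set $\{(m,c),(M,c)\}$. Raising $a$ in the new state as well gives one with pair set $\{(M,c)\}$. By Lemma 8 and monotonicity, on every state space,
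$$\min a'\ge m,\quad \max a'\ge M,\quad \max b'\le c\quad\Longrightarrow\quad a'\succ b'. \tag{1}$$

For the rest of the proof, a payoff $w$ stands for the utility $m+\delta w$. Call a type *unstable* at a profile if both of the following hold:

- his payoff is at most $1$ in each of his states;
- some action gives him at least $0$ in each of his states and at least $H$ in one of them.

By (1), a profile with an unstable type is not an $\varepsilon$-equilibrium. We construct a game in which every profile has an unstable type.

Let $k=16H^2$. Row has actions $1,\dots,k$. Column has types $1,\dots,k$ and the actions *open* and *close*. In state $t$ the payoffs of Row and Column are:

| | open | close |
|---|---|---|
| Row plays $t$ | $2H,\ \ 2H-kH$ | $0,\ \ 8H^2-3H$ |
| Row plays $j\ne t$ | $0,\ \ 2H$ | $0,\ \ -3H$ |

Fix a profile. Let $x_t$ be the probability that Row plays $t$, and $y_t$ the probability that type $t$ opens. Row receives $2Hx_ty_t$ in state $t$. The two actions of type $t$ give him
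$$O_t=2H-kHx_t\qquad\text{and}\qquad C_t=8H^2x_t-3H,$$
and his current payoff is $w_t=y_tO_t+(1-y_t)C_t$.

Suppose first that $x_ty_t>1/(2H)$ for some $t$. Then $x_t>1/(2H)$, so $C_t>H$. Both $2H$ and $C_t$ are at most $8H^2$, so
$$w_t=2Hy_t+(1-y_t)C_t-kHx_ty_t<8H^2-k/2=0 .$$
Hence type $t$ is unstable.

Otherwise Row receives at most $1$ in every state. Choose $t$ with $x_t\le1/k$.

- If $y_t\ge1/2$, action $t$ gives Row at least $H$ in state $t$ and $0$ in the other states. Hence Row is unstable.
- If $y_t<1/2$, note that $H\le O_t\le2H$ and $C_t\le\frac12-3H\le-2H$. Thus $w_t\le2H(2y_t-1)<0$, and type $t$ is unstable. ∎

**Proof of Theorem 7.** If MINthenMAX refines $P$, then $\gamma(P)=0$, and Theorem 10(i) gives statement 2. Statement 3 is a special case of statement 2.

Assume statement 3. By Theorem 10(ii), $\gamma(P)=0$, so $a\succ b$ implies $\min a\ge\min b$. If the minima are equal, Lemma 9(ii) gives $\max a>\max b$. This proves statement 1.

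MINthenMAX satisfies the axioms and statement 1, so it belongs to the family and refines every member. Two preferences that refine each other are equal, which gives uniqueness. The assertion about interval orders follows from Lemma 9. ∎

None of the four requirements can be dropped in general. Each preference below meets the other three and is not refined by MINthenMAX. The first three have $\gamma=0$ and therefore admit approximate equilibria.

- *Monotonicity:* MIN, with ties broken in favor of the smaller best outcome.
- *State symmetry:* weak dominance, under which $(0,1,2)\succ(0,0,2)$.
- *Independence of irrelevant information:* leximin, which makes the same comparison.
- *Approximate equilibria:* comparison of the best outcomes alone.

Weak dominance is transitive, and it is invariant when the same permutation is applied to both acts. So "interval order" cannot be relaxed to "partial order" in Theorem 7. For the same reason, Axiom 5 cannot be relaxed to that invariance when preferences are incomplete.

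## 4 Equilibrium existence under total orders

Call a preference *regular* if it is a total order, satisfies Axioms 4 and 6, and has $c\succ d$ for all constants $c>d$. By Lemma 9 it also satisfies Axiom 5 and depends only on the extreme outcomes. We write $[m,M]$ for any act with minimum $m$ and maximum $M$. Put
$$\operatorname{Lev}(P)=\{m:\ [m,M]\succ[m,M']\text{ for some }M>M'>m\}.$$
These are the worst-case levels at which $P$ distinguishes between non-constant acts.

In the next theorem, "game" may be read throughout either as "game with ambiguity" or as "game with private values". Once the players, actions, states and partitions are fixed, the games of either class form a Euclidean space. *Almost every* means outside a Lebesgue null set in each such space.

**Theorem 11.** *Let $P$ be regular.*

*(a) Every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$ if and only if $P$ refines MIN. If it does not, existence already fails in a one-sided $2\times3$ game with private values and three types of Column.*

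*(b) Almost every game has an equilibrium if and only if $P$ refines MIN and $\operatorname{Lev}(P)$ is null. In that case the equilibria under $P$ and under MIN coincide in almost every game.*

*(c) Every game has an equilibrium if and only if $P$ is MIN.*

Part (b) shows what equilibrium selection costs. If a regular refinement of MIN discards MIN equilibria on a non-null set of games, then it has no equilibrium at all on some non-null set of games.

Part (a) is proved in Appendix B. The "if" direction of (b), with its last sentence, is proved in Appendix C. For the rest we use a modification of the example in [11, Lemma 6].

For $D>0$ and $\eta\ge0$, let $G(m,D,\eta)$ be the following one-sided game with private values and two types of Column. Type 2 receives $1$ from $Z$ and $0$ from the other actions. The utilities of Row and of type 1 are:

| | $L$ | $R$ | $Z$ |
|---|---|---|---|
| $T$ | $m,\ -1$ | $m,\ 1$ | $m+\eta-D,\ -2$ |
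| $B$ | $m-D,\ 1$ | $m+D,\ -1$ | $m+\eta+D,\ -2$ |

In this game and in all nearby games, $Z$ is strictly dominant for type 2 and strictly dominated for type 1. An equilibrium is therefore described by the probability $p$ of $B$ and the probability $q$ that type 1 plays $R$. Write $f(p,q)$ and $g(p)$ for Row's utilities in states 1 and 2. In $G(m,D,\eta)$ itself,
$$f(p,q)=m+Dp(2q-1),\qquad g(p)=m+\eta+D(2p-1).$$

**Lemma 12.** *Suppose that $p^*,q^*\in(0,1)$ satisfy the following conditions.*

- *Type 1 strictly prefers $R$ for $p<p^*$ and $L$ for $p>p^*$.*
- *$\partial f/\partial p$ has the sign of $q-q^*$.*
- *The functions $g$ and $f(p^*,\cdot)$ are strictly increasing.*
- *$v:=f(p^*,q^*)\le g(p^*)$.*

*Then $(p^*,q^*)$ is the only MIN equilibrium. There Row's act is $[v,g(p^*)]$, and deviating to $B$ gives him $[v,g(1)]$.*

**Proof.** Let $(p,q)$ be a MIN equilibrium. If $q>q^*$, both of Row's utilities increase strictly with $p$. Then $p=1$ and hence $q=0$, a contradiction.

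If $q<q^*$, type 1 uses $L$, so $p\ge p^*$. Then
$$f(p,q)\le f(p^*,q)<v\le g(p^*)\le g(p).$$
A slightly smaller $p$ raises Row's minimum, again a contradiction.

So $q=q^*$. Since type 1 mixes, $p=p^*$. The last assertion holds because $f(\cdot,q^*)$ is constant. ∎

The conditions hold in $G(m,D,\eta)$ with $p^*=q^*=\frac12$ and $v=m$. If $\eta>0$, they persist in a neighborhood of the game, where $p^*$, $q^*$ and $v$ vary continuously.

**Proof of Theorem 11(c).** The "if" direction is Theorem 3. Suppose every game has an equilibrium. By monotonicity an equilibrium is an $\varepsilon$-equilibrium, so $P$ refines MIN by (a). Every equilibrium under $P$ is therefore a MIN equilibrium.

If $P$ is not MIN, there are acts $a\succ b$ with a common minimum $m$. By Lemma 9, $[m,m+D]\succ m$ for some $D>0$. In the only MIN equilibrium of $G(m,D,0)$, Row receives the constant $m$ and can deviate to $[m,m+D]$. So this game has no equilibrium under $P$. ∎

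**Proof of Theorem 11(b), "only if".** Let $u$ be a game and let $\varepsilon>0$. The box of games $u'$ with $u\le u'\le u+\varepsilon$ has positive measure, so one of them has an equilibrium. By monotonicity this profile is an $\varepsilon$-equilibrium of $u$. Hence $P$ refines MIN by (a).

Suppose that $\operatorname{Lev}(P)$ is not null. By Lemma 9(i) it is covered by the sets
$$K_n=\{m:\ [m,m+n]\succ[m,m+1/n]\},\qquad n=2,3,\dots,$$
so some $K_n$ is not null. Choose an open neighborhood $\mathcal O$ of $G(0,2n,\frac1{2n})$ in which Lemma 12 applies and
$$g(p^*)-v<1/n,\qquad g(1)-v>n.$$

Take a game in $\mathcal O$ and add $\tau$ to all of Row's utilities. The MIN equilibrium does not change, and $v$ becomes $v+\tau$. Whenever $v+\tau\in K_n$, Lemma 9(i) shows that Row prefers to deviate to $B$, so there is no equilibrium under $P$.

Thus every line through $\mathcal O$ in this direction meets the set of games without an equilibrium in a non-null set. By Fubini's theorem, that set of games is not null. ∎

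Define MIN⁺ by letting $a\succ b$ when either $\min a>\min b$, or the minima are equal, $b$ is constant and $a$ is not. A MIN⁺ player values the possibility of beating his worst case, but ignores by how much. In the two-player coordination games of [11], he never chooses a location at which he is sure to meet nobody.

**Corollary 13.** *Consider the regular preferences that are invariant under adding the same constant to both acts. Exactly two of them have an equilibrium in almost every game: MIN and MIN⁺.*

**Proof.** Both are regular and invariant, refine MIN, and have $\operatorname{Lev}=\emptyset$. Conversely, a null set that is invariant under all translations is empty. So by Theorem 11(b), such a preference refines MIN and ties all non-constant acts with the same minimum $m$. Either all of these acts beat the constant $m$ or all tie with it. By invariance, the same alternative holds for every $m$. ∎

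The upper contour sets of MIN⁺ are convex, yet by Theorem 11(c) some game has no equilibrium under it. Without the continuity assumed in [2], then, convexity is not sufficient for exact equilibria. MINthenMAX shows that it is not necessary for approximate ones.

The number three in Theorem 11(a) is optimal. For $\frac12\le\alpha<1$, the Hurwicz rule $\alpha\min a+(1-\alpha)\max a$ is regular and does not refine MIN. On two states it equals $(2\alpha-1)\min a+(1-\alpha)(a_1+a_2)$, which is continuous and concave. Kakutani's theorem then gives an equilibrium in every one-sided game with at most two types.

Without regularity, no fixed number of types suffices. For an integer $K\ge2$, let $a\succ b$ when
$$\Bigl(1-\tfrac1K\Bigr)\min a+\tfrac1K\max a>\max b .$$
This interval order satisfies the three axioms and has $\gamma=\infty$. On at most $K$ states, however, $a\succ b$ implies that $a$ has a larger average than $b$. So in a game with at most $K$ states, a Bayesian equilibrium for the uniform prior is an equilibrium.

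## 5 Summary and future directions

Under the three axioms, a preference that ever sacrifices worst-case utility leaves some game without approximate equilibria. MINthenMAX is the finest of the preferences that remain. Among regular preferences, asking for exact equilibria in all games leaves only MIN. Asking for them in almost all games, together with translation invariance, adds only MIN⁺. We leave three questions open.

*Private values.* In the game of Theorem 10, Row's utility depends on Column's type. We obtained private-value counterexamples only for regular preferences, and we do not know whether they exist in the full generality of Theorem 7.

*Exact equilibria without an order.* Theorem 11 assumes regularity. It would be interesting to determine all preferences that satisfy the axioms and have an exact equilibrium in every game.

*Menu dependence.* Minimax regret also has mixed equilibria [8], but its comparisons depend on the available actions, so it lies outside our framework. One may look for an analogue of Theorem 7 for choice rules.

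## References

[1] K. J. Arrow and L. Hurwicz. An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*, Blackwell, 1972.

[2] Y. Azrieli and R. Teper. Uncertainty aversion and equilibrium existence in games with incomplete information. *Games and Economic Behavior* 73, 2011.

[3] W. Bossert, P. K. Pattanaik and Y. Xu. Choice under complete uncertainty: axiomatic characterizations of some decision rules. *Economic Theory* 16, 2000. See also the note by R. Arlegi, *Economic Theory* 22, 2003.

[4] M. Cohen and J.-Y. Jaffray. Rational behavior under complete ignorance. *Econometrica* 48, 1980.

[5] V. P. Crawford. Equilibrium without independence. *Journal of Economic Theory* 50, 1990.

[6] A. Fiat and C. Papadimitriou. When the players are not expectation maximizers. In *Proceedings of SAGT*, 2010.

[7] J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* 2, 1973.

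[8] N. Hyafil and C. Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. In *Proceedings of UAI*, 2004.

[9] E. Maskin. Decision-making under ignorance with implications for social choice. *Theory and Decision* 11, 1979.

[10] J. Milnor. Games against nature. In *Decision Processes*, Wiley, 1954.

[11] I. Nehama. Analyzing games with ambiguous player types using the MINthenMAX decision model. arXiv:1603.01524, 2016.

[12] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Proof of Lemmas 8 and 9 (Only the extremes matter)

**Proof of Lemma 8.** Let two comparisons, on $\Omega$ and on $\Omega'$, have the same pair set. If the spaces are disjoint, the combined comparison on $\Omega\cup\Omega'$ is obtained from either one by adding duplicate states one at a time. By Axiom 6 all three comparisons agree. If the spaces overlap, pass through a copy that is disjoint from both. ∎

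**Proof of Lemma 9.** Assume Axiom 6. For an act $a$ on $\Omega$, define acts on $\Omega\times\Omega$ by $a^j(\omega_1,\omega_2)=a(\omega_j)$, for $j=1,2$. The pairs $(a^1,b^1)$ and $(a^2,b^2)$ have the same pair set as $(a,b)$. The pairs $(a^1,b^2)$ and $(a^2,b^1)$ both have the pair set $a(\Omega)\times b(\Omega)$.

We claim that if Axiom 5 holds, or if $P$ is an interval order, then
$$a\succ b\iff a^1\succ b^2. \tag{2}$$
Under Axiom 5, this holds because $b^1$ and $b^2$ are rearrangements of each other. For an interval order, $a^1\succ b^1$ and $a^2\succ b^2$ imply $a^1\succ b^2$ or $a^2\succ b^1$. Conversely, $a^1\succ b^2$ and $a^2\succ b^1$ imply $a^1\succ b^1$ or $a^2\succ b^2$. Lemma 8 now gives (2).

By (2) and Lemma 8, whether $a\succ b$ depends only on the ranges of $a$ and $b$. In particular, an interval order satisfies Axiom 5.

For (i), let $a',b'$ be acts on $\Omega'$ and put
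$$X=\{(\min a,x'):x'\in a'(\Omega')\}\cup\{(x,\max a'):x\in a(\Omega)\},$$
$$Y=\{(y,\min b'):y\in b(\Omega)\}\cup\{(\max b,y'):y'\in b'(\Omega')\}.$$
On the state space $X\times Y$, the four coordinates $x,x',y,y'$ are acts with the ranges of $a,a',b,b'$, respectively. They satisfy $x'\ge x$ and $y\ge y'$. Since $a\succ b$, we have $x\succ y$. Monotonicity gives $x'\succ y'$, and hence $a'\succ b'$.

If (ii) failed, then (i) with $a'=b$ and $b'=a$ would give $b\succ a$, contrary to asymmetry. ∎

## B Proof of Theorem 11(a) (Three types suffice)

If $P$ refines MIN, then $\gamma(P)=0$ and Theorem 10(i) applies. Suppose that $P$ does not refine MIN.

**Choosing a scale.** Define $V(m,M)=\sup\{c:[m,M]\succ c\}$, and write $V(a)=V(\min a,\max a)$. By regularity and Lemma 9, $m\le V(m,M)\le M$, and $V$ is non-decreasing in both arguments. Moreover,
$$V(a)>V(b)\ \Longrightarrow\ a\succ b. \tag{3}$$
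Indeed, for $c$ strictly between the two values we have $a\succ c$ and not $b\succ c$, and $P$ is a total order.

Since $P$ does not refine MIN, (3) implies that $V(m_0,m_0+d_0)>m_0$ for some $m_0$ and some $d_0>0$. Put $d_j=(8/9)^jd_0$ and $\varphi_j(s)=V(s,s+d_j)$. Each $\varphi_j$ is non-decreasing and so has at most countably many discontinuities. Choose $m\in(m_0,\varphi_0(m_0))$ at which all of them are continuous.

We have $\varphi_0(m)>m$, while $\varphi_j(m)\to m$. Hence $\varphi_j(m)>\varphi_{j+1}(m)$ for some $j$. Define $D$ by $d_j=0.9D$, so that $d_{j+1}=0.8D$. By continuity, there is $\varepsilon\in(0,1/60)$ such that
$$\varphi_{j+1}(m')<\varphi_j(m),\qquad\text{where } m'=m+(D+1)\varepsilon. \tag{4}$$

**The game.** Row has actions $1,2$. Column has actions $0,1,2$ and types $0,1,2$. Row receives $m+D$ if the two actions coincide, and $m$ otherwise. Column's utilities are as follows.

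- Every type receives $0$ from action $0$.
- Type $t\in\{1,2\}$ receives $-1/3$ from action $t$ if Row plays $t$, and $2/3$ from it otherwise.
- In all other cases Column receives $-1$.

Suppose there is an $\varepsilon$-equilibrium, in which Row plays $x$ and type $t$ plays $y_t$. Each type of Column faces a single state, so by regularity he is within $\varepsilon$ of his best expected utility. Actions that fall short of his best by at least $h>0$ therefore have total probability at most $\varepsilon/h$.

Row's utility in state $t$ is $m+Dr_t$, where $r_t=x_1y_t(1)+x_2y_t(2)$. We have $r_0\le\varepsilon$. For $t\in\{1,2\}$ we have $y_t(3-t)\le\varepsilon$. Action $t$ gives type $t$ the utility $2/3-x_t$, so $x_t\ge3/4$ implies $y_t(t)\le12\varepsilon$. In all cases,
$$r_t\le\max\{3/4,\,12\varepsilon\}+\varepsilon\le0.8 .$$
Let $b$ be Row's act plus $\varepsilon$. Then $\min b\le m'$ and $\max b\le m'+d_{j+1}$, so $V(b)\le\varphi_{j+1}(m')$.

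Now choose $t\in\{1,2\}$ with $x_t\le1/2$. For type $t$, action $t$ beats both other actions by at least $1/6$. Hence $y_t(t)\ge1-6\varepsilon\ge0.9$. By playing $t$, Row obtains an act $a$ with $\min a\ge m$ and $\max a\ge m+d_j$, so $V(a)\ge\varphi_j(m)$. By (3) and (4), $a\succ b$, a contradiction. ∎

**Remark.** Part (a) also holds if we assume state symmetry and weaken Axiom 6 to the single implication displayed in [11], that splitting a state preserves weak preference. By [11, Lemma 11], a total order with these properties and monotonicity depends, on each state space, only on the extremes. So $V$ is defined on each space with at least two states, and has the properties used above.

Splitting preserves weak comparisons with constants, and constants are strictly ranked, so splitting preserves $V$. Any two spaces have a common extension, so $V$ is the same on all of them. The rest of the proof is unchanged. Under this reading too, the assumption that the order refines MIN can be replaced in the theorem of [11] by approximate existence and strictly ranked constants.

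## C Proof of Theorem 11(b) (Existence in almost every game)

Assume that $P$ refines MIN and that $\operatorname{Lev}(P)$ lies in a Borel null set $F$. Every equilibrium under $P$ is a MIN equilibrium. We show the converse for almost every game; existence then follows from Theorem 3. The argument is a dimension count in the tradition of Harsanyi [7].

Fix the players, actions, states and partitions. For a type $t$ of player $i$, let $Y_t=\prod_{j\ne i}A^j$ in the private-value class, and $Y_t=t\times\prod_{j\ne i}A^j$ in the general class. A game is then a tuple of matrices $u_t\in\mathbb R^{A^i\times Y_t}$. Let $\mathcal G$ be the space of these tuples. A profile $\sigma$ and a state $\omega\in t$ induce a probability vector $\mu_{t,\omega}$ on $Y_t$, polynomial in $\sigma$, such that
$$U_t(x,\sigma)(\omega)=x^{\top}u_t\,\mu_{t,\omega}.$$

**Step 1: equations satisfied by a MIN equilibrium.** Let $\sigma$ be a MIN equilibrium, and let $v_t$ be the worst outcome of type $t$. By the minimax theorem there is a distribution $\lambda_t$ on $t$ such that no action earns more than $v_t$ against $\bar\mu_t=\sum_\omega\lambda_t(\omega)\mu_{t,\omega}$.

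By Carathéodory's theorem we may assume, without changing $\bar\mu_t$, that the vectors $\mu_{t,\omega}$ with $\lambda_t(\omega)>0$ are affinely independent. Being probability vectors, they are then linearly independent.

Let $S_t$ and $W_t$ be the supports of $\sigma_t$ and $\lambda_t$. Since $(\sigma_t,\lambda_t)$ is a saddle point,
$$(u_t\bar\mu_t)(s)\text{ is the same for all }s\in S_t,\qquad \sigma_t^{\top}u_t\mu_{t,\omega}\text{ is the same for all }\omega\in W_t. \tag{5}$$
Both common values equal $v_t=\sigma_t^{\top}u_t\bar\mu_t$.

**Step 2: counting dimensions.** Fix one of the finitely many support patterns $(S_t,W_t)_t$. Let $\Theta$ be the set of pairs $\theta=(\sigma,\lambda)$ with these supports such that, for each $t$, the vectors $\mu_{t,\omega}$ with $\omega\in W_t$ are linearly independent. It is an open subset of an affine space of dimension
$$N=\sum_t\bigl(|S_t|+|W_t|-2\bigr).$$

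For fixed $\theta$, condition (5) consists of $N$ homogeneous linear equations in $u$. These equations are independent. To see this, take $u_t(s,y)=d(s)+e(y)$. The differences in the first part of (5) become $d(s)-d(s_0)$, for a fixed $s_0\in S_t$. Those in the second part become $e\cdot(\mu_{t,\omega}-\mu_{t,\omega_0})$, for a fixed $\omega_0\in W_t$. All these numbers can be prescribed arbitrarily, and different types involve different matrices.

Consequently
$$E=\{(\theta,u)\in\Theta\times\mathcal G:\ (5)\text{ holds}\}$$
is a smooth vector bundle over $\Theta$ of total dimension $\dim\mathcal G$. The projection $E\to\mathcal G$ is a smooth map between manifolds of equal dimension, so it sends null sets to null sets.

**Step 3: the exceptional games.** Call $(\theta,u)\in E$ *exceptional* if, for some type $t$, one of the following holds:

- (α) $\sigma_t^{\top}u_t\bar\mu_t\in F$.
- (β) For some $\omega\in t$, the vector $\mu_{t,\omega}$ lies outside the span of $\{\mu_{t,\omega'}:\omega'\in W_t\}$, and $\sigma_t^{\top}u_t(\mu_{t,\omega}-\bar\mu_t)=0$.

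Both conditions define Borel sets, and we check that each is null in every fiber of $E$.

The linear functional in (α) is non-zero on the fiber, because the fiber contains the game with all utilities equal to $1$. So the preimage of $F$ is null.

For (β), choose a vector $e$ that is orthogonal to the span and has $e\cdot\mu_{t,\omega}=1$. The game with $u_t(s,y)=e(y)$ and all other matrices zero lies in the fiber and violates the equation in (β). So that equation defines a proper subspace of the fiber.

By Fubini's theorem, the exceptional points are null in $E$. Their projections, taken over all support patterns, form a null set $\mathcal Z\subseteq\mathcal G$.

**Step 4: all other games.** Let $\sigma$ be a MIN equilibrium of a game $u\notin\mathcal Z$, and choose $\lambda$ as in Step 1. Suppose that a type $t$ with current act $b$ can deviate to an act $a\succ b$. Since $P$ refines MIN and $\sigma_t$ is a MIN best response, $\min a=\min b=v_t$. By Lemma 9(ii), $\max a>\max b$.

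If $b$ is not constant, then $v_t\in\operatorname{Lev}(P)$, and (α) holds.

Suppose instead that $b$ is the constant $v_t$. The act $a$ is at least $v_t$ everywhere, and its $\lambda_t$-average is at most $v_t$. So $a=v_t$ on $W_t$. If $\mu_{t,\omega}$ lies in the span of $\{\mu_{t,\omega'}:\omega'\in W_t\}$, it is an affine combination of these probability vectors, and so $a(\omega)=v_t$ as well. But $a(\omega)>v_t$ for some $\omega$. For this state $\mu_{t,\omega}$ lies outside the span, and since $b(\omega)=v_t$, condition (β) holds.

Both cases contradict $u\notin\mathcal Z$. Hence $\sigma$ is an equilibrium under $P$. ∎
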